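# Recovering Generic Nonlinear Systems That Are Smooth in the Control from the Critic of Data-Driven Iterative Adaptive Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data-driven iterative adaptive dynamic programming learns the optimal state-action value function $Q^*$ in order to avoid identifying the system. In this paper, we show that for generic systems that are smooth enough in the control, an accurate critic identifies the system anyway. We consider deterministic undiscounted problems with one fixed quadratic utility, whose optimal cost is quadratically bounded on compact sets. First, we add a random drift of noninteger smoothness $s>2$, which may be arbitrarily small, to a $C^2$ system that is $C^r$ in the control. If $r>s$, then almost surely $Q^*$ alone determines the dynamics and the utility among all problems that are $C^r$ in the control, wherever the control has a nonzero first-order effect. Then, we show that a critic with error $\epsilon$ yields a model with error $O(\epsilon^{1-(s-1)/r})$ there, away from a closed countable set of successor states. For $C^s$ systems of dimension at least two with nonzero input gain at the origin, neither the threshold nor the exponent can be improved. Finally, for an open dense set of control-affine systems with nonvanishing input gain, the model error on a given compact set is $O(\epsilon)$.**

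## I. Introduction

Adaptive dynamic programming (ADP) solves nonlinear optimal control problems by iterating on an approximate value function. Al-Tamimi et al. [1] established the convergence of this iteration for discrete-time systems. For unknown dynamics, Dierks et al. [2] and Wang et al. [3] first trained a model network.

Li et al. [4] removed the model network. Their algorithm, a relative of fitted Q iteration [5], learns the state-action value function from offline transitions. Using an inequality of the kind studied by Rantzer [6], they bounded the error of the learned critic, and they named the avoidance of modeling errors as the advantage of the approach. This raises a basic question: can a critic meet such a bound without containing a model?

At first sight it can. The Bellman equation reveals only the value of the next state, which is one number for $n$ unknowns. Grimm et al. [7] formalized this ambiguity as value equivalence, and several authors have removed it under additional assumptions. Richens et al. [8] extracted the transition probabilities of a finite environment from an agent that is competent on many multistep goals. Adamczyk [9] recovered deterministic dynamics from one invertible value function, and suggested that structure in the dynamics might replace invertibility. A continuous value function is never invertible on an open subset of $\mathbb R^n$ with $n\ge2$. Letcher et al. [10] proved that one generic reward suffices for finite deterministic problems. For continuous states they use many goals, or $2n+1$ Gaussian goals when the value functions are analytic. These results take the rewards or goals as known, and they do not require a continuum of controls.

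In this paper, we use the continuum of controls to recover the system from a single task with the usual quadratic utility. As the control varies, the next state traces a curve, and the critic records the optimal cost along that curve. We prove that this record generically locates the curve, even when the utility is withheld. Under Assumption 1 below, we obtain three results.

1. If the system has a random $C^s$ drift and is $C^r$ in the control with $r>s$, then $Q^*$ almost surely determines the system and the utility within that smoothness class, wherever the control acts. Off a countable set of successor states, the recovery is locally stable with exponent $1-(s-1)/r$ (Theorems 1 and 2).
2. For $C^s$ systems with $n\ge2$ and nonzero input gain at the origin, both the threshold and the exponent are sharp (Theorem 3).
3. For an open dense set of control-affine systems with nonvanishing input gain, the recovery is Lipschitz stable on a given compact set (Theorem 4).

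Our notion of genericity follows prevalence [11]. Dimension counting, and coverings combined with the Borel–Cantelli lemma, are borrowed from embedding theory [12], [13]. The new difficulty is that the observed function cannot be perturbed freely, since it depends on the drift through an infinite-horizon minimization. We overcome this with the inequality assumed in [4], which decouples states whose optimal costs differ by a factor less than $1+\lambda^{-1}$.

Section II formulates the problem. Section III develops the recovery procedure, its error bounds, and their sharpness. Section IV revisits the two examples of [4], and Section V concludes.

## II. Problem Statement

Let the system be

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m, \tag{1}$$

where $f$ is $C^2$ and $f(0,0)=0$. The cost is

$$\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,u)=q(x)+u^{\mathrm T}Ru,\quad q(x)=x^{\mathrm T}Sx, \tag{2}$$

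with fixed positive definite matrices $S$ and $R$. We write $V$ for the optimal state value function. It is related to $Q^*$ by

$$Q^*(x,u)=U(x,u)+V(f(x,u)),\qquad V(x)=\min_uQ^*(x,u). \tag{3}$$

We use the assumption of [4], with a constant that may depend on the region.

*Assumption 1:* On each compact subset of $\mathbb R^{n+m}$, there is a finite $\lambda>0$ such that $V(f(x,u))\le\lambda U(x,u)$.

Taking $u=0$ gives $V\le(1+\lambda)q$. Since $f$ is locally Lipschitz, the assumption is equivalent to a bound $V(x)\le C|x|^2$ on each compact set.

Suppose that one $\lambda$ serves everywhere and that the initial critic lies between zero and a multiple of $Q^*$. Suppose also that every update has relative error at most $\eta\in(0,1/(2\lambda)]$ at all state-action pairs. Then [4, Theorem 2] gives

$$|\hat Q_i-Q^*|\le3(1+\lambda)\eta\,Q^*\quad\text{for all large }i. \tag{4}$$

We ask what such a critic reveals about $f$.

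Write $r=\kappa+\alpha$, with $\kappa$ an integer and $0<\alpha\le1$. A function has $C^r$ norm at most $M$ if its derivatives of orders $0,\dots,\kappa$, and the $\alpha$-Hölder constant of the last one, are at most $M$. A function of $(x,u)$ is *$C^r$ in $u$* if, for each $x$, it has finite $C^r$ norm on balls of controls.

To define generic systems, fix a noninteger $s>2$. Let $\phi$ be smooth, equal to one on $[-1,1]^n$, and supported in $[-2,2]^n$. Set

$$\xi(x)=\sum_{j\ge0}\sum_{l\in\mathbb Z^n}2^{-js}\phi(2^jx-l)P_{jl}(2^jx-l), \tag{5}$$

where the $P_{jl}:\mathbb R^n\to\mathbb R^n$ are affine maps whose coefficients are independent and uniform on $[-1,1]$. We call a summand a *bump of level $j$*, and the cube $2^{-j}(l+(-1,1)^n)$ its *core*. The $C^s$ norm of $\xi$ has a deterministic bound.

Given any nominal $C^2$ system $f_0$ with $f_0(0,0)=0$, consider

$$f(x,u)=f_0(x,u)+w(x)\xi(x), \tag{6}$$

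where $w$ is smooth, $w(0)=0$, and $w>0$ elsewhere. The perturbation changes neither the utility nor $f_u$.

A conclusion holds *almost surely* if it holds for all realizations that satisfy Assumption 1, apart from a null set. Remark 1 shows that if $f_0$ satisfies Assumption 1, then so does every realization for suitably small $w$.

## III. Recovery of the System from the Critic

We first collect properties of $V$. We then prove uniqueness and error bounds, show that they are sharp, and treat control-affine systems.

### A. Properties of the Optimal Value Function

The first lemma is of a standard kind; see [14], [15] for continuous-time counterparts. A function is semiconcave if subtracting some $C|x|^2$ makes it concave.

*Lemma 1:* Let $f$ satisfy Assumption 1.

(a) Optimal controls exist, and $V$ is locally Lipschitz and locally semiconcave.

(b) Let $f_\nu\to f$ in $C^2$ on compact sets, with $f_\nu(0,0)=0$. On each ball, the value functions $V_\nu$ converge uniformly to $V$ and, for large $\nu$, have common Lipschitz and semiconcavity constants.

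(c) If $f$ is $C^s$, then $V$ is $C^s$ near the origin, and $\nabla V(x)\ne0$ for all small $x\neq0$.

*Proof:* (a) Trajectories of bounded cost are bounded in $\ell^2$. A diagonal subsequence and Fatou's lemma therefore give an optimal trajectory. Optimal trajectories starting in a given ball stay in a compact set and satisfy $V(x_{k+1})\le\frac{\lambda}{1+\lambda}V(x_k)$. Thus they decay at a uniform geometric rate.

Divide an optimal trajectory from $tx_0$ by $t$ and let $t\to0$. A subsequence converges termwise to a square-summable trajectory of the linearized system from $x_0$. Hence the linearization is stabilizable. Let $F$ be a stabilizing gain.

Let $(x_k,u_k)$ be optimal from $x_0$. From a nearby state $y_0$, apply $u_k$ for $k<T$ and $u_k+F(y_k-x_k)$ for $k\ge T$. For large $T$, the later steps are uniform contractions near $x_k$ in a suitable norm. The first two derivatives of $y_k$ with respect to $y_0$ then decay geometrically. The resulting cost has bounded $C^2$ norm on a ball of fixed radius about $x_0$, and it touches $V$ from above at $x_0$. The bounds are uniform for $x_0$ in a ball, which proves (a).

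(b) For large $\nu$, the feedback $Fx$ gives $V_\nu\le C|x|^2$ on a fixed neighborhood of the origin. Apply to $f_\nu$ the first $T$ optimal controls of $f$, followed by $Fx$. Letting $\nu\to\infty$ and then $T\to\infty$ gives $V_\nu\le V+o(1)$ uniformly on balls. Hence $V_\nu\le C'|x|^2$ on each ball for large $\nu$, and the estimates in (a) are uniform in $\nu$. Exchanging $f$ and $f_\nu$ now gives $V\le V_\nu+o(1)$.

(c) Write $u_k=Fx_k+v_k$. Termwise application of $f$ is a $C^s$ map near zero in $\ell^2$, because $f(0,0)=0$ and $\|\cdot\|_\infty\le\|\cdot\|_2$. By the implicit function theorem, the trajectory and its cost $J(x_0,v)$ are $C^s$ near zero in $\mathbb R^n\times\ell^2$.

The Hessian of $J$ at zero is twice the cost of the linearized problem, so it is coercive. An optimal $v$ has norm $O(|x_0|)$ and solves $\partial_vJ=0$. It is therefore a $C^{s-1}$ function $v(x_0)$, and $\nabla V(x_0)=\partial_{x_0}J(x_0,v(x_0))$ is $C^{s-1}$. Finally, $V\ge q$ makes the Hessian of $V$ at zero positive definite. ■

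*Remark 1:* Let $f_0$ satisfy Assumption 1, with value function $V_0$. Since $V_0$ is locally Lipschitz and $\xi$ is bounded, we can choose $w$ so that $V_0(f(x,u))\le V_0(f_0(x,u))+q(x)/2$ whenever $u$ is optimal for $f_0$ at $x$. Such controls decrease $V_0$ by at least $U/2$ per step of $f$, so $V\le2V_0$. Thus every realization satisfies Assumption 1. The same holds with $tw$ in place of $w$, for $0<t\le1$.

We use the following facts about semiconcave functions [14, Ch. 3]. Let $D^*V(y)$ be the set of limits of gradients of $V$ at points tending to $y$. It is nonempty and has a closed graph. Its convex hull is the superdifferential $D^+V(y)$, whose elements are characterized by

$$V(y')\le V(y)+p\cdot(y'-y)+C|y'-y|^2\quad\text{for }y'\text{ near }y, \tag{7}$$

with a locally uniform constant and neighborhood.

If $u$ is optimal at $y$, we call $f(y,u)$ an *optimal successor* of $y$. If also $p\in D^+V(f(y,u))$, we call $(u,p)$ a *costate pair* at $y$. Insert (7) in (3) and differentiate in $u$. This shows that every costate pair satisfies

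$$2Ru+f_u(y,u)^{\mathrm T}p=0. \tag{8}$$

Differentiate instead in $y$, at points where $V$ is differentiable, and take limits. This shows that every $\pi\in D^*V(y)$ has the form

$$\pi=2Sy+f_x(y,u)^{\mathrm T}p \tag{9}$$

for some costate pair.

Next let $G:\mathbb R^d\to[0,\infty]$ be arbitrary. Call $p$ a *supergradient* at $z$ if $G(z)<\infty$ and, for some integer $L$,

$$G(z')\le G(z)+p\cdot(z'-z)+L|z'-z|^2\quad\text{whenever }|z'-z|<1/L.$$

We need three classical facts.

- **(F1)** The pairs $(z,p)$ form a countable union of Lipschitz images of subsets of $\mathbb R^d$ (Minty's parametrization [16]).
- **(F2)** The points having two supergradients with different $i$th coordinates lie on countably many Lipschitz graphs that express $z^i$ in terms of the other coordinates (cf. [17]).
- **(F3)** Under a locally Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$, almost every point has a countable preimage. If the target has larger dimension, the image is null [18].

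For (F1) and (F2), note that nearby pairs with the same $L$ satisfy $(p-p')\cdot(z-z')\le2L|z-z'|^2$. Hence $(z,p)$ is locally a Lipschitz function of $3Lz-p$, which gives (F1). Now suppose that both $z$ and $z'$ have supergradients bounded by $L$, with $i$th coordinates on both sides of a rational interval of length $\theta$. The same inequality gives $\theta|z^i-z'^i|\le2L|\bar z-\bar z'|+2L|z-z'|^2$, where the bar deletes coordinate $i$. On small balls this gives (F2).

We now isolate the effect of the drift on a small ball. Let $B$ be an open ball with rational center and radius. Let $V_B(x)$ be the optimal cost over trajectories from $x$ that never visit $B$, and define

$$H_B(y,a)=\inf_u\big\{U(y,u)+V_B\big(f_0(y,u)+w(y)a\big)\big\}. \tag{10}$$

*Neither $V_B$ nor $H_B$ depends on the bumps supported in $B$.*

By the compactness argument of Lemma 1, $V$, $V_B$, and $H_B$ are lower semicontinuous jointly in their arguments and the coefficients. The events below therefore belong to the $\sigma$-algebra generated by the analytic sets [19, §29], and Fubini's theorem applies to them.

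Call $B$ *thin* if there are rationals $0<\tau<\tau'$ such that $\tau<V<\tau'$ on $\bar B$ and

$$V(y)\le\tau'\ \Longrightarrow\ V(y)-q(y)<\tau.$$

*Lemma 2:* Let (6) satisfy Assumption 1. Every sufficiently small rational ball containing a given nonzero point is thin. If $B$ is thin, then $\min(V,\tau)=\min(V_B,\tau)$ and

$$V(y)=H_B(y,\xi(y))\quad\text{whenever }V(y)\le\tau'. \tag{11}$$

For such $y$, each costate pair $(u,p)$ gives a supergradient $(p_y,p_a)$ of $H_B$ at $(y,\xi(y))$ with

$$p_a=w(y)p,\qquad p_y+D\xi(y)^{\mathrm T}p_a=2Sy+f_x(y,u)^{\mathrm T}p. \tag{12}$$

*Proof:* On a sublevel set of $V$, we have $V-q\le\frac\lambda{1+\lambda}V$. For the first claim, it suffices to bracket the value at the given point by $\tau,\tau'$ with $\tau'/\tau<1+\lambda^{-1}$.

Always $V_B\ge V$. Since $V$ decreases along optimal trajectories, those starting in $\{V<\tau\}$ avoid $B$. Hence $V_B=V$ on this open set. It contains all optimal successors of $y$ when $V(y)\le\tau'$, which proves (11).

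Finally, fix the control $u$ in (10) and apply (7) at $f(y,u)$. This gives a $C^2$ function touching $H_B$ from above at $(y,\xi(y))$, and its gradient satisfies (12). ■

Let $\mathcal C=\{x:0\in D^*V(x)\}$, and let $Z$ be the set of states with an optimal successor in $\mathcal C$. Both sets are closed and contain the origin.

*Lemma 3:* Almost surely, $Z$ is countable. Moreover, if $B$ is thin and $\bar B\cap Z=\emptyset$, the following holds for all large $L$. For each $y\in B$, there is $e\in\{\pm e_1,\dots,\pm e_n\}$ such that

$$H_B(y,\xi(y)+te)\le H_B(y,\xi(y))-t/L,\qquad0\le t\le1/L. \tag{13}$$

*Proof:* Each nonzero state lies in the core of a bump supported in a thin ball. There are countably many balls and bumps, so we fix one of each and condition on all other bumps. On the core,

$$\xi(y)=\xi_0(y)+b+\Theta y, \tag{14}$$

where $\xi_0$ is a fixed $C^2$ function and $(b,\Theta)\in\mathbb R^n\times\mathbb R^{n\times n}$ has a density. The functions $V_B$ and $H_B$ are fixed.

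Let $y\in\mathcal C$ lie in the core. Apply (9) with $\pi=0$. Since $y\ne0$, we have $p\ne0$. By Lemma 2, $H_B$ has a supergradient $(p_y,p_a)$ at a point $(y,a)$ such that

$$p_a\ne0,\qquad p_y+(D\xi_0(y)+\Theta)^{\mathrm T}p_a=0,\qquad a=\xi_0(y)+b+\Theta y.$$

Consider the solutions for which coordinate $i$ of $p_a$ is nonzero, and fix all rows of $\Theta$ except row $i$. The equations express that row and $b$, which are $2n$ numbers, as a locally Lipschitz function of $(y,a,p_y,p_a)$. By (F1) with $d=2n$ and (F3), there are almost surely countably many solutions. Thus $\mathcal C$ is countable.

Now let $y\in Z$ lie in the core. Equation (8) with $p=0$ shows that the corresponding control is zero. Hence $y^+=f(y,0)$ belongs to the countable set $\mathcal C\cap\{V<\tau\}$. For each rational $\tau$, this set is determined by the fixed function $\min(V_B,\tau)$. Given $y^+$ and $\Theta$, the state $y$ solves

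$$b=\frac{y^+-f_0(y,0)}{w(y)}-\xi_0(y)-\Theta y.$$

By (F3), this equation has countably many solutions for almost every $b$. Thus $Z$ is countable.

For (13), the optimal successors of points of $\bar B$ form a compact subset of $\{V<\tau\}$ disjoint from $\mathcal C$. On this subset, the elements $p$ of $D^*V$ are bounded away from zero. Choose $e$ with $p\cdot e\le-|p|/\sqrt n$, keep the control in (10) fixed, and use (7). Since $w$ is bounded above and away from zero on $\bar B$, we obtain (13). ■

### B. Uniqueness and Error Bounds

The next lemma is the main step. It says that the values of $V$ along a smooth curve locate the curve, even after an unknown smooth function is added to them.

*Lemma 4:* Let $r>s$ and $\beta=1-(s-1)/r$. Almost surely, the following hold simultaneously for all $C^r$ functions $\gamma,\tilde\gamma:[0,1]\to\mathbb R^n$ and $c:[0,1]\to\mathbb R$, where

$$\epsilon=\sup_t|V(\gamma(t))-V(\tilde\gamma(t))-c(t)|.$$

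(a) If $\epsilon=0$ and $\gamma'(0)\ne0$, then $\tilde\gamma(0)=\gamma(0)$.

(b) Let $K$ be compact and disjoint from $Z$, and let $M$ be a positive integer. There is $C$ such that

$$|\tilde\gamma(0)-\gamma(0)|\le C\epsilon^\beta \tag{15}$$

whenever the three $C^r$ norms are at most $M$, $\gamma(0)\in K$, and $|\gamma'(0)|\ge1/M$.

*Proof:* *Step 1: Counting sampled curves.* Fix a rational ball $B$ and integers $M,L$. Put $\delta=2^{-j}$ and $\Lambda=14\sqrt nM$. Sample a triple of $C^r$ norms at most $M$ at $3j$ points with spacing $\Lambda\delta$, and round the values to $\delta^r\mathbb Z^{2n+1}$. We call the result $(y_i,\tilde y_i,c_i)_{i=1}^{3j}$ a *pattern of level $j$*.

Each of its first $\kappa+1$ terms has $O(\delta^{-r(2n+1)})$ possible values. Its finite differences of order $\kappa+1$ are $O(\delta^r)$, so each later term has $O(1)$ possible values given its predecessors. Hence there are at most $2^{C_1j}$ patterns, where $C_1$ depends only on $n,r,M$.

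Assign to $y_i$ a bump of level $j$ whose center is nearest to $y_i$. Its core contains $y_i$, and its support lies within distance $2.5\sqrt n\delta$ of $y_i$. Let $A$ be a constant to be chosen. Call the pattern *separated* if these bumps have disjoint supports contained in $B$ and

$$d_i:=|y_i-\tilde y_i|\ge A\delta^{r-s+1}\quad\text{for all }i.$$

Say that the pattern *occurs* if, for every $i$, (13) holds at $y_i$ for some $e$, and

$$\big|H_B(y_i,\xi(y_i))-H_B(\tilde y_i,\xi(\tilde y_i))-c_i\big|\le L\delta^r, \tag{16}$$

with both values of $H_B$ finite.

*Step 2: Separated patterns are unlikely.* Fix a separated pattern. Draw an arrow from $i$ to $i'\ne i$ if $\tilde y_i$ lies in the support of bump $i'$. Each index has at most one outgoing arrow. Every subgraph therefore has a vertex of degree at most two, so the graph is 3-colorable. Choose a set $I$ of $j$ indices with no arrows among them.

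Condition on all bumps except those indexed by $I$. Then $H_B$ is fixed, and the conditions at $i\in I$ depend only on bump $i$. They are therefore independent.

Fix $i\in I$ and $e$, and define the affine function

$$\psi(x)=\frac{(x-\tilde y_i)\cdot(y_i-\tilde y_i)}{d_i\max(d_i,\delta)}.$$

Add $t\psi(x)e$ to the affine factor of bump $i$. Since $|\nabla\psi|\le1/\delta$ and $\psi(y_i)\le1$, this moves the coefficient vector along a line, at a speed bounded in terms of $n$. It leaves $\xi(\tilde y_i)$ unchanged and moves $\xi(y_i)$ by $t\sigma e$, where

$$\sigma=\delta^s\min(1,d_i/\delta)\ge\min(\delta^s,A\delta^r)=A\delta^r$$

for large $j$. The last equality is where $r>s$ is used.

For large $j$, the bump changes $\xi(y_i)$ by at most $1/L$ over its whole coefficient cube. Suppose that (16), and (13) with this $e$, hold at two points $t<t'$ of such a line in the cube. Then $(t'-t)\sigma/L\le2L\delta^r$, so $t'-t\le2L^2/A$. Integrate over parallel lines and sum over $e$. The conditions at $i$ thus have probability at most $C_2L^2/A$, where $C_2$ depends only on $n$.

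Choose $A=2^{C_1+1}C_2L^2$. For large $j$, the probability that some separated pattern of level $j$ occurs is at most

$$2^{C_1j}(C_2L^2/A)^j=2^{-j}.$$

By the Borel–Cantelli lemma, with probability one this happens at only finitely many levels, for each of the countably many triples $(B,M,L)$. Fix such a realization that also satisfies Assumption 1 and Lemma 3.

*Step 3: A restricted form of (b).* We prove (15) under two extra conditions: $K$ lies in a thin ball $B$ with $\bar B\cap Z=\emptyset$, and

$$V(\tilde\gamma(0))\le\sup_BV. \tag{17}$$

Take $L$ so large that (13) holds on $B$ and $L\ge2+\sqrt n\operatorname{Lip}(V)$, with the Lipschitz constant taken on $\{|x|\le M+1\}$. Let $j$ be large, in terms of $K,B,M,L$ and the realization only. Suppose that

$$\epsilon\le\delta^r,\qquad|\gamma(0)-\tilde\gamma(0)|\ge\rho:=8A\delta^{r-s+1}. \tag{18}$$

Project $\gamma-\tilde\gamma$ onto the direction of its value at zero, and let $T$ be the Taylor polynomial of degree $\kappa$ of this projection. On $[0,t_0]$, where $t_0=(\rho/(8M))^{1/r}$, the Taylor remainder is at most $\rho/4$. Also $\max|T|\ge\rho$ there, and Markov's inequality gives $|T'|\le2\kappa^2\max|T|/t_0$. Hence $|T|\ge\rho/2$, and so $|\gamma-\tilde\gamma|\ge\rho/4$, on a subinterval of length $t_0/(4\kappa^2)$.

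Since $t_0$ is a constant multiple of $\delta^\beta$ and $0<\beta<1$, this subinterval contains $3j$ points with spacing $\Lambda\delta$. Form the corresponding pattern. Because $t_0\to0$, we have $|\gamma(t)-\gamma(t')|\ge|t-t'|/(2M)$ on $[0,t_0]$. The $y_i$ are thus at least $6\sqrt n\delta$ apart, and their bumps lie in $B$. Also $d_i\ge\rho/4-\sqrt n\delta^r\ge\rho/8$. The pattern is separated.

By (17), $V(\tilde y_i)\le\tau'$ for large $j$, so (11) applies at both $y_i$ and $\tilde y_i$. The bound $\epsilon\le\delta^r$ and the choice of $L$ now give (16). The pattern occurs, contrary to Step 2.

Thus (18) is impossible for all large $j$. As $r\beta=r-s+1$, this proves (15) for small $\epsilon$, including zero. For other $\epsilon$, use $|\gamma(0)-\tilde\gamma(0)|\le2M$.

*Step 4: Removing the restrictions.* Suppose that (a) fails. Then $\gamma\ne\tilde\gamma$ and $\gamma'\neq0$ on an initial interval.

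If $\tilde\gamma$ is not constant there, both curves are injective with nonzero velocity on a subinterval. Since $Z$ is countable, we can choose a time in it at which neither curve lies in $Z$. Restart and rescale both curves at that time. Apply Step 3, with the curve of larger initial value of $V$ in the role of $\gamma$. The two initial points then coincide, a contradiction.

If $\tilde\gamma$ is constant there, replace it by the zero curve and absorb $V(\tilde\gamma)$ into $c$. Restart at a time when $\gamma\notin Z$. Step 3 gives $\gamma=0\in Z$ at that time, again a contradiction. This proves (a).

For (b), split $K$ into finitely many compact sets, each inside a thin ball $B$ with $\bar B\cap Z=\emptyset$. By (a) and the Arzelà–Ascoli theorem, $|\tilde\gamma(0)-\gamma(0)|\to0$ uniformly over the admissible triples as $\epsilon\to0$. For small $\epsilon$ we therefore have $\tilde\gamma(0)\in B$, so (17) holds and Step 3 applies. Larger $\epsilon$ are covered by increasing $C$. ■

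*Theorem 1:* Let $r>s$, and let $f_0$ in (6) be $C^r$ in $u$. For almost every realization satisfying Assumption 1, the following holds. Let a system $\tilde f$ and a utility $\tilde U$ be $C^r$ in $u$, with no regularity required in $x$. If $Q^*$ solves their Bellman equation,

$$Q^*(x,u)=\tilde U(x,u)+\min_{u'}Q^*(\tilde f(x,u),u'),$$

then $\tilde f=f$ and $\tilde U=U$ at every pair where $f_u\ne0$.

*Proof:* Choose $v$ with $f_u(x,u)v\ne0$, and put

$$\gamma(t)=f(x,u+tv),\quad\tilde\gamma(t)=\tilde f(x,u+tv),\quad c(t)=(\tilde U-U)(x,u+tv). \tag{19}$$

By (3), $V\circ\gamma-V\circ\tilde\gamma=c$. Lemma 4(a) gives $\tilde\gamma(0)=\gamma(0)$, and then $c(0)=0$. ■

We next allow errors in the critic. Fix a compact set $\Omega$ of states, a closed ball $\mathcal A$ of controls, and a bound $M$. Let $\mathcal A'\supset\mathcal A$ be compact and contain an optimal control for every state with $|x|\le M$. Call $\hat Q$ *$\epsilon$-accurate* if

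$$|\hat Q-Q^*|\le\epsilon\quad\text{on }\big(\Omega\cup\{|x|\le M\}\big)\times\mathcal A'.$$

The critics in (4) are $O(\eta)$-accurate. Let $\mathcal F$ be a family of pairs of functions $\varphi:\mathcal A\to\mathbb R^n$ and $c:\mathcal A\to\mathbb R$, each bounded by $M$.

---

**Algorithm 1** Model Recovery from a Critic

*Step 1.* Set $\hat V(y)=\inf_{u\in\mathcal A'}\hat Q(y,u)$.

*Step 2.* For each $x\in\Omega$, choose $(\varphi,c)\in\mathcal F$ that minimizes, to within $\epsilon$,

$$\sup_{u\in\mathcal A}\big|\hat Q(x,u)-c(u)-\hat V(\varphi(u))\big|.$$

*Step 3.* Return $\hat f(x,\cdot)=\varphi$ and $\hat U(x,\cdot)=c$.

---

The algorithm uses no transition data, and it is not given $U$ or $f_0$. Suppose that $\mathcal F$ contains the true pairs $(f(x,\cdot),U(x,\cdot))$ for $x\in\Omega$. Since $|\hat V-V|\le\epsilon$, a true pair has objective at most $2\epsilon$, so the output has objective at most $3\epsilon$. Hence

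$$|Q^*-\hat U-V\circ\hat f|\le5\epsilon\quad\text{on }\Omega\times\mathcal A. \tag{20}$$

*Theorem 2:* Under the hypotheses of Theorem 1, for almost every realization satisfying Assumption 1, the closed set $Z$ is countable and the following holds. Let $\mathcal F$ consist of all pairs with $C^r$ norms at most $M$, and suppose that it contains the true pairs. Let $D$ be a compact subset of

$$\{(x,u)\in\Omega\times\operatorname{int}\mathcal A:\ f_u(x,u)\ne0,\ f(x,u)\notin Z\}.$$

There is $C$ such that, for every $\epsilon\in(0,1]$ and every $\epsilon$-accurate critic, Algorithm 1 gives

$$\sup_D\big(|\hat f-f|+|\hat U-U|\big)\le C\epsilon^{1-(s-1)/r}. \tag{21}$$

*Proof:* By compactness, for each $(x,u)\in D$ we can choose $v$ so that $u+[0,1]v\subset\mathcal A$ and $|f_u(x,u)v|$ has a uniform positive lower bound. Define (19) with $\hat f,\hat U$ in place of $\tilde f,\tilde U$. These functions have uniformly bounded $C^r$ norms. Lemma 4(b), with $K=f(D)$ and (20), bounds $|\hat f-f|$. Finally, (20) gives $|\hat U-U|\le5\epsilon+\operatorname{Lip}(V)|\hat f-f|$. ■

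*Remark 2:* The null set does not depend on the critic. The theorem therefore applies to every network architecture and every way of collecting data, including adaptive ones. Whenever such a method produces an accurate critic, a model satisfying (21) is available with no further samples.

### C. Sharpness of the Threshold and the Exponent

*Theorem 3:* Let $n\ge2$. Let $f$ be any $C^s$ system that satisfies Assumption 1 and $f_u(0,0)\ne0$. Let $z_0=(x,u)$ be sufficiently close to the origin, with $f(z_0)\ne0$. For a compactly supported $\Delta$, denote by $Q^*_\Delta$ the optimal state-action value function of $f+\Delta$ with the same utility.

(a) There is $\Delta\in C^s$ with $\Delta(z_0)\ne0$ and $Q^*_\Delta=Q^*$.

(b) If $r>s$, there is $c_0>0$ such that, for every small $\epsilon>0$, some $\Delta$ satisfies

$$\|\Delta\|_{C^r}\le1,\qquad|Q_\Delta^*-Q^*|\le\epsilon Q^*,\qquad|\Delta(z_0)|\ge c_0\epsilon^{1-(s-1)/r}.$$

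*Proof:* We first show that, for any system $\tilde f$ and any $0\le\eta<1$,

$$|V\circ\tilde f-V\circ f|\le\eta U\quad\Longrightarrow\quad\frac{Q^*}{1+\eta}\le\tilde Q^*\le\frac{Q^*}{1-\eta}. \tag{22}$$

Along any finite-cost trajectory of $\tilde f$, we have $x_k\to0$ and $V(x_k)\le(1+\eta)U(x_k,u_k)+V(x_{k+1})$. Hence $V\le(1+\eta)\tilde V$. If instead each $u_k$ is optimal for $f$ at $x_k$, then $V(x_{k+1})\le V(x_k)-(1-\eta)U(x_k,u_k)$. Hence $(1-\eta)\tilde V\le V$. Substitution in $\tilde Q^*=U+\tilde V\circ\tilde f$ proves (22).

By Lemma 1(c), there is a $C^s$ coordinate chart $\chi$ near $f(z_0)$ whose last coordinate is $V$. Let $\zeta$ be a smooth cutoff with $\zeta(z_0)=1$, supported in a small neighborhood of $z_0$ away from the origin. For small $\rho>0$, set

$$\Delta_\rho=\chi^{-1}(\chi\circ f+\rho\zeta e_1)-f=\rho\zeta\int_0^1(\partial_1\chi^{-1})(\chi\circ f+t\rho\zeta e_1)\,dt,$$

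extended by zero. The first expression shows that $\Delta_\rho\in C^s$ and that $|\Delta_\rho(z_0)|$ is at least a constant times $\rho$. Since $n\ge2$, it also gives $V\circ(f+\Delta_\rho)=V\circ f$. Thus (22) with $\eta=0$ proves (a).

The second expression gives $\|\Delta_\rho\|_{C^{s-1}}\le C\rho$. Take a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,\lfloor s\rfloor$ vanish. Let $\Delta$ be the convolution of $\Delta_\rho$ with this kernel at scale $\delta$. Then

$$\|\Delta-\Delta_\rho\|_\infty\le C\rho\delta^{s-1},\qquad\|\Delta\|_{C^r}\le C\rho\delta^{s-1-r}.$$

Choose $\delta=\epsilon^{1/r}$ and $\rho=c_1\delta^{r-s+1}$. The utility is bounded away from zero on the supports of $\Delta$ and $\Delta_\rho$. For small $c_1$, we therefore have $\|\Delta\|_{C^r}\le1$ and $|V\circ(f+\Delta)-V\circ f|\le\epsilon U/2$. For small $\epsilon$, $|\Delta(z_0)|$ is still at least a constant times $\rho$. Now (22) proves (b). ■

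*Remark 3:* If $n\ge2$ and $f_0$ is $C^s$ with $\partial_uf_0(0,0)\ne0$, Theorem 3 applies to every realization satisfying Assumption 1. Part (a) shows that Theorem 1 fails for every $r\le s$. Since $Z$ is almost surely countable, $z_0$ can be chosen with $f_u(z_0)\neq0$ and $f(z_0)\notin Z$. In part (b), one critic is $O(\epsilon)$-accurate for both $f$ and $f+\Delta$, so no recovery rule can improve the exponent in (21) for both systems.

### D. Lipschitz Recovery of Control-Affine Systems

Much of the ADP literature concerns systems

$$f(x,u)=h(x)+g(x)u.$$

For these, let $\mathcal F$ consist of the pairs bounded by $M$ on $\mathcal A$ in which $\varphi$ is affine and $c$ is a polynomial of degree at most two.

Let $\mathcal P$ be the set of $C^2$ control-affine systems that satisfy $h(0)=0$, Assumption 1, $g\neq0$ throughout $\Omega$, and $\max(|f|,U)<M$ on $\Omega\times\mathcal A$. Give $\mathcal P$ the topology of $C^2$ convergence on compact sets.

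*Theorem 4:* There is an open dense set $\mathcal G\subset\mathcal P$ such that, for every system in $\mathcal G$ and every $\epsilon$-accurate critic, Algorithm 1 gives

$$\sup_{\Omega\times\mathcal A}\big(|\hat f-f|+|\hat U-U|\big)\le C\epsilon. \tag{23}$$

The constant is locally uniform in the system. If $f_0$ is control-affine, almost every realization of (6) that lies in $\mathcal P$ lies in $\mathcal G$.

*Proof:* *Step 1: Excluding first-order ambiguity.* Let $f_0$ be control-affine. We claim that almost surely there are no nonconstant affine curve $\gamma$, nonzero affine map $v$, and polynomial $c$ of degree at most two such that

$$\text{for all }t\text{ in an interval, some }\pi\in D^+V(\gamma(t))\text{ satisfies }\pi\cdot v(t)+c(t)=0. \tag{24}$$

Such a triple is described by a vector $\omega\in\mathbb R^{4n+3}$. Shrink the interval so that $v$ does not vanish and $\gamma$ stays in a thin ball $B$ disjoint from $Z$. Choose $N=4n+4$ distinct rational times $t_i$ in it. Choose bumps with disjoint supports in $B$ whose cores contain the points $y_i=\gamma(t_i)$.

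There are countably many choices of ball, times, and bumps. Fix one and condition on all other bumps. As in (14), bump $i$ is described by $(b_i,\Theta_i)\in\mathbb R^d$, where $d=n+n^2$. Given $y_i$, it is equally described by $(a_i,\Theta_i)$, where $a_i=\xi(y_i)$. For each $i$ there are two cases.

*Case 1: Two costate pairs at $y_i$ have different $p$.* By (12) and (F2), one coordinate of $a_i$ is given by one of countably many fixed Lipschitz functions of $y_i$ and the other coordinates of $a_i$.

*Case 2: All costate pairs at $y_i$ have the same $p$.* Then $p\ne0$, because $y_i\notin Z$. By (8), the optimal control is unique and equals $u=-\frac12R^{-1}g(y_i)^{\mathrm T}p$. By (9), $D^+V(y_i)$ consists of the single vector $2Sy_i+f_x(y_i,u)^{\mathrm T}p$.

By Lemma 2, $p$ is a supergradient of the fixed function $V_B$ at $y^+=f(y_i,u)$. So (F1) parametrizes $(y^+,p)$ by $n$ real numbers. Together with $\omega$, they determine

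$$a_i=\frac{y^+-f_0(y_i,u)}{w(y_i)}.$$

Equation (24) then expresses $p^{\mathrm T}\Theta_iv(t_i)$ as a locally Lipschitz function of $(\omega,y^+,p)$. Since $p$ and $v(t_i)$ are nonzero, this determines one entry of $\Theta_i$ from the others.

In either case, $(b_i,\Theta_i)$ is given by one of countably many locally Lipschitz functions of $\omega$ and $d-1$ further numbers. The $Nd$ coefficients thus depend on only $4n+3+N(d-1)=Nd-1$ numbers. By (F3), they lie in a null set. This proves the claim.

*Step 2: A uniform estimate.* Let $f\in\mathcal P$ satisfy the claim, as well as Lemma 4(a) for some $r>s$. We show that there is $C$ such that, for all control-affine $\bar f$ near $f$ with $\bar f(0,0)=0$, all $x\in\Omega$, and all $(\varphi,c)\in\mathcal F$,

$$\|\varphi-\bar f(x,\cdot)\|+\|c-U(x,\cdot)\|\le C\|\bar Q^*(x,\cdot)-c-\bar V\circ\varphi\|. \tag{25}$$

Here $\bar V$ and $\bar Q^*$ belong to $\bar f$, and the norms are suprema over $\mathcal A$.

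Otherwise there are $f_\nu\to f$, $x_\nu\to x$, and a convergent sequence $(\varphi_\nu,c_\nu)$ for which the left side is $\rho_\nu>0$ and the norm on the right is $o(\rho_\nu)$. Since $\rho_\nu$ is bounded, Lemma 1(b) shows that the limiting pair has zero residual. Lemma 4(a) then gives $\rho_\nu\to0$. The family $\mathcal F$ is finite dimensional, so along a subsequence

$$\rho_\nu^{-1}\big(\varphi_\nu-f_\nu(x_\nu,\cdot),\ c_\nu-U(x_\nu,\cdot)\big)\to(v,c)\ne0,$$

with $v$ affine and $c$ of degree at most two.

Fix $u\in\mathcal A$. The mean value theorem for semiconcave functions gives

$$V_\nu(\varphi_\nu(u))-V_\nu(f_\nu(x_\nu,u))=\pi_\nu\cdot\big(\varphi_\nu(u)-f_\nu(x_\nu,u)\big),$$

where $\pi_\nu\in D^+V_\nu$ at a point between the two arguments. By Lemma 1(b) and (7), a subsequence of $\pi_\nu$ converges to some $\pi\in D^+V(f(x,u))$. Dividing the residual by $\rho_\nu$ yields $\pi\cdot v(u)+c(u)=0$.

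If $v$ vanished identically, so would $c$. Hence $v\ne0$ at some interior point of $\mathcal A$. Restrict to a segment through that point, in a direction outside the kernel of $g(x)$. This gives (24), a contradiction.

*Step 3: Openness and density.* Let $\mathcal G$ be the set of systems in $\mathcal P$ that have a neighborhood on which (25) holds with one constant. It is open, and (20) gives (23) on it. By Steps 1 and 2, it contains almost every realization in $\mathcal P$. By Remark 1, such realizations lie arbitrarily close to any $f_0\in\mathcal P$. Thus $\mathcal G$ is dense. ■

*Remark 4:* Step 2 does not require Assumption 1 for $\bar f$, and every neighborhood of $f$ contains polynomial systems. So (23) also holds for the polynomial systems near any member of $\mathcal G$. In the control-affine case, the finite smoothness of the random drift is only a tool of the proof.

## IV. Examples

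We show analytically that both test problems of [4] are exceptional. In particular, genericity cannot be dropped from our theorems.

*Example 1 (Linear System):* The first problem has $U=|x|^2+u^2$ and

$$f(x,u)=\begin{bmatrix}0&0.4\\0.3&1\end{bmatrix}x+\begin{bmatrix}0\\1\end{bmatrix}u.$$

It is controllable, so $V=x^{\mathrm T}Px$ with $P$ positive definite, and Assumption 1 holds. Every matrix $O$ with $O^{\mathrm T}PO=P$ satisfies $V\circ(Of)=V\circ f$. By (22), the one-parameter family of systems $Of$ shares one $Q^*$.

*Example 2 (Nonlinear System):* The second problem has $U=0.1(|x|^2+u^2)$ and

$$h(x)=\begin{bmatrix}0.9x_1+0.1x_2\\x_2-0.05\big(x_1+x_2(1-(\cos2x_1+2)^2)\big)\end{bmatrix},\qquad g(x)=\begin{bmatrix}0\\0.1\cos2x_1+0.2\end{bmatrix}.$$

The feedback $u=-h_2(x)/g_2(x)$ is $O(|x|)$. It sets $x_2$ to zero in one step, after which $x_1$ contracts by the factor $0.9$. Thus Assumption 1 holds. Since $f(-x,-u)=-f(x,u)$, the function $V$ is even. By (22), the systems $f$ and $-f$ share one $Q^*$.

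In both examples $g$ never vanishes. By Remark 1 and Theorem 4, an arbitrarily small random drift almost surely removes the ambiguity. Any critic satisfying (4) for the perturbed system then yields $h$ and $g$ on $\Omega$ with error $O(\eta)$.

## V. Conclusions

For generic deterministic systems that satisfy Assumption 1 and are sufficiently smooth in the control, the optimal critic of one quadratic task was shown to determine the dynamics and the utility wherever the control acts. The smoothness threshold and the error exponent were shown to be sharp in dimension at least two. Lipschitz recovery was obtained on an open dense set of control-affine systems. For these systems, a critic that meets the error bound of data-driven iterative ADP already contains a model.

These results concern the information in a critic. The constants depend on the system and are not explicit, and we do not claim that Algorithm 1 is computationally efficient. The results also require accuracy over a ball of controls, so they do not apply to methods that learn only a good policy. Stochastic systems are not treated.
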